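# Bounding the Length of the Monotone Inner Polytope Sequence via Weighted Pyramids

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convex loadability region can be estimated by a sequence of inner polytopes in which every facet is pushed outward once per round. This paper determines how many rounds are needed. It first proves a sharp one-round contraction inequality. This gives geometric convergence for every convex body, in volume and in the worst direction, without any smoothness assumption. Over down-closed convex regions in dimension d, starting from the axis simplex, the worst-case number of rounds for relative volume 1−ε is Θ(d log(d/ε)) when ε ≤ 1/100. The number of vertices behaves much worse. For each d ≥ 4 there is a nonsmooth region on which, if the solver returns extreme points, the error decays only like a power of the logarithm of that number. A pruning rule restores the optimal vertex order and keeps the order of the round bound. The upper bounds cover convex gas loadability regions. The worst-case examples are general convex regions.**

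***Index Terms*—Natural gas system, loadability region, inner polytope sequence, convergence rate**

## I. INTRODUCTION

Gas network operators need to screen many load profiles quickly, and an inner polytope of the loadability region reduces this task to checking linear inequalities. Wu, Nie, Turitsyn, and Blumsack [1] proved that the region is convex for a class of tree networks and estimated it by a *monotone inner polytope sequence*. One round of their algorithm maximizes along the normal of every current facet and adds all the maximizers. The problems in a round are independent, so the number of rounds is the parallel depth of the method. It is also the only parameter that the user chooses. How large must it be?

In the plane the procedure is Archimedes' exhaustion of a convex arc. Its geometric convergence is classical, and its cost is analyzed in [2], [3]. In higher dimensions, Kamenev's theory [4], [5] treats schemes that add one well-chosen point at a time. They reach error $O(n^{-2/(d-1)})$ with $n$ vertices, which is the optimal order [6], [7]. Reference [8] extends this theory to sandwiching algorithms, and [9] gives an inner approximation algorithm that runs in polynomial time in fixed dimension. These results count points or solver calls. Applied to rounds, the bound for one point at a time gives only polynomial decay.

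The all-facet method is also used in energy planning [10], where it is noted to terminate on polyhedra. For curved regions, [1, Sec. V-C] argues for geometric convergence from three premises: a $C^2$ boundary, the error law $n^{-2/(d-1)}$, and a fixed growth ratio of $n$. We know of no earlier geometric bound for general convex bodies in dimension $d\ge3$.

This paper shows that geometric convergence needs none of these premises. Its contributions are the following.

1) It proves a contraction inequality for every moment of the radial error, with the best constant, for every convex body.
2) It determines the worst-case number of rounds over down-closed convex regions up to absolute constants, for small errors.
3) It shows that the law $n^{-2/(d-1)}$ can fail badly on nonsmooth regions when $d\ge4$, and repairs the algorithm.

Section II describes the region and the sequence. Sections III and IV give the upper and lower bounds on rounds. Section V studies the number of vertices, Section VI evaluates the formulas, and Section VII concludes. The two longer proofs are in the appendices.

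## II. LOADABILITY REGION AND POLYTOPE SEQUENCE

### A. Loadability Region

In the model of [1], pressures $\pi$ and flows $\psi\ge0$ satisfy the Weymouth law $\lambda_{ij}(\pi_i^2-\pi_j^2)=\psi_{ij}^2$, mass conservation, and limits on pressures and compressor ratios. Let $d\ge2$ loads vary, fix the others, and let $K\subset\mathbb R^d$ be the set of feasible profiles. By [1, Corollary 2], $K$ is convex if the network is a tree with no splitting node upstream of a merging node, flow directions are fixed, and all pressure ranges coincide. We assume only that $K$ is a *convex body*, meaning compact and convex with nonempty interior.

Some statements also assume that $K\subset\mathbb R^d_+$ is *down-closed*: $x\in K$ and $0\le y\le x$ imply $y\in K$. This holds, for example, for a single-source tree without compressors and with a common pressure range. Its constraints are upper bounds on $\sum\psi_{ij}^2/\lambda_{ij}$ along paths, and each flow is a sum of loads.

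### B. Monotone Inner Polytope Sequence

Let $P_0\subseteq K$ be a $d$-dimensional polytope. For down-closed $K$ we always take the *axis simplex*, spanned by $0$ and the maximal point on each axis, as in [1, Fig. 2].

**Algorithm 1** (one round, from [1]).

1. For each facet $F$ of $P_k$, find a point $c_F\in K$ that is furthest in the outer normal direction of $F$.
2. Let $P_{k+1}$ be the convex hull of $P_k$ and all $c_F$ that lie strictly beyond their facets.

Ties are broken arbitrarily unless stated otherwise. The algorithm commutes with invertible affine maps.

### C. Error Measures

Fix a reference point $o$ in the interior of $P_0$, and use it as the origin in this subsection, in Section III-A, and in Appendix A. Write $\|y\|_Q=\min\{s\ge0:y\in sQ\}$.

Let $P\subseteq K$ be a polytope with $o$ in its interior. Each facet $F$ lies in a hyperplane $a_F\cdot x=1$. Define the *gap* of $F$ and the *radial error* of $P$ by

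$$g_F=\max_{x\in K}a_F\cdot x-1,\qquad Z_P(y)=\frac{\|y\|_P}{\|y\|_K}-1\ \ge 0 .$$

The function $Z_P$ is constant along rays. Since $x/\|x\|_K\in K$,

$$Z_P(x)\le g_F\quad\text{for }x\in F. \tag{1}$$

We measure accuracy by the *relative volume* and the *worst radial error*,

$$R_k=\frac{\operatorname{Vol}P_k}{\operatorname{Vol}K},\qquad \delta_k=\max_y Z_{P_k}(y)=\max_F g_F .$$

Thus $K\subseteq(1+\delta_k)P_k$, and the algorithm computes $\delta_k$ as a by-product. The number of vertices of $P_k$ is $n_k$. Finally, $M$ denotes any number such that $\|y-y'\|_{P_0}\le M$ for all $y,y'\in K$.

## III. GEOMETRIC CONVERGENCE

### A. Contraction of the Radial Error

We allow inexact rounds. For $0<\alpha\le1$ and $\tau\ge0$, call a polytope $P'$ with $P\subseteq P'\subseteq K$ an *$(\alpha,\tau)$-refinement* of $P$ if

$$\max_{x\in P'}a_F\cdot x-1\ \ge\ \alpha g_F\quad\text{for every facet $F$ of $P$ with } g_F>\tau. \tag{2}$$

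A round of Algorithm 1 is a $(1,0)$-refinement.

The basic idea is to erect a pyramid on every facet and compare it with the part of $K$ that lies radially behind that facet. For each facet in (2), let $v_F$ maximize $a_F\cdot x$ over $P'$, and put

$$\gamma_F=a_F\cdot v_F-1>0,\qquad \Pi_F=\{(1-t)x+tv_F:\ x\in\operatorname{relint}F,\ 0<t<1\}.$$

**Lemma 1.** *The pyramids $\Pi_F$ are pairwise disjoint subsets of $P'\setminus P$.*

*Proof of Lemma 1:* A point $y=(1-t)x+tv_F$ of $\Pi_F$ lies in $P'$, and $a_F\cdot y=1+t\gamma_F>1$. Suppose also that $y=(1-t')x'+t'v_G\in\Pi_G$ with $G\ne F$. Then $a_F\cdot x'<1$ and $a_F\cdot v_G\le1+\gamma_F$, so $a_F\cdot y<1+t'\gamma_F$. Hence $t<t'$. By symmetry $t'<t$, a contradiction. ■

Summing the volumes of such pyramids is the classical formula for a first mixed volume [11, Sec. 5.1]. Here we weight the volume, so that large errors count for more. For $p\ge1$ define

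$$\Phi_{p,\tau}(P)=\frac1{\operatorname{Vol}K}\int_K\big(Z_P(y)-\tau\big)_+^p\,dy .$$

**Theorem 1.** *For every convex body $K$, every $p\ge1$, and every $(\alpha,\tau)$-refinement $P'$ of $P$,*

$$\Phi_{p,\tau}(P')\le\Big(1-\frac{\alpha p}{p+d-1}\Big)\,\Phi_{p,\tau}(P). \tag{3}$$

*For a round of Algorithm 1, with $\alpha=1$ and $\tau=0$, the factor $(d-1)/(p+d-1)$ is the best possible for all $d$ and $p$.*

The proof is in Appendix A.

**Theorem 2.** *Let $K$ be a convex body. If every $P_{k+1}$ is an $(\alpha,\tau)$-refinement of $P_k$, then*

$$\delta_k\le\tau+2M\,(1-2\alpha/3)^{k/(3d)}. \tag{4}$$

*Algorithm 1 satisfies*

$$\delta_k\le2Me^{-k/(3d)},\qquad 1-R_k\le dM\,(1-1/d)^k. \tag{5}$$

*Proof of Theorem 2:* We may assume $\eta:=\delta_k-\tau>0$. Choose a facet $F$ of $P_k$ and $x\in K$ with $a_F\cdot x=1+\delta_k$. Put $t=\eta/(2M)$, which is less than one because $\delta_k\le M$. For $w\in K$, the point $y=x+t(w-x)$ lies in $K$. Since $P_0\subseteq P_k$, we have $a_F\cdot(x-w)\le M$, and therefore

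$$\|y\|_{P_k}\ge a_F\cdot y\ge1+\delta_k-tM=1+\tau+\eta/2 .$$

So $Z_{P_k}-\tau\ge\eta/2$ on a fraction $t^d$ of $K$.

Now take $p=2d$. The factor in (3) is at most $1-2\alpha/3$, and $\Phi_{p,\tau}(P_0)\le M^{2d}$. Hence

$$(\eta/2)^{2d}\,(\eta/2M)^d\le\Phi_{2d,\tau}(P_k)\le(1-2\alpha/3)^kM^{2d}.$$

This is (4), and it implies the first bound in (5).

In polar coordinates, $R_k$ is the mean over $K$ of $(1+Z_{P_k})^{-d}$, which is at least $1-dZ_{P_k}$. Thus $1-R_k\le d\,\Phi_{1,0}(P_k)$, and (3) with $p=1$ gives the second bound. ■

The high moment matters. Using $p=1$ to bound $\delta_k$ would give a time scale of $d^2$ rounds instead of $d$.

### B. Down-Closed Regions

We return to the load coordinates. As in [3], say that $P$ *ε-covers* $K$ if every $x\in K$ has some $y\in P$ with $y\ge x/(1+\varepsilon)$. For down-closed $K$, the polytope then certifies every feasible profile once it is divided by $1+\varepsilon$.

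**Corollary 1.** *For every down-closed convex body and $0<\varepsilon<1$, Algorithm 1 satisfies*

$$R_k\ge1-\varepsilon\ \text{ if }\ k\ge d\ln\frac{d^2(d+1)}{\varepsilon},\qquad P_k\ \varepsilon\text{-covers }K\ \text{ if }\ k\ge3d\ln\frac{2d(d+1)}{\varepsilon}.$$

*Proof of Corollary 1:* Rescale the axes so that $P_0=S:=\operatorname{conv}(0,e_1,\dots,e_d)$. Then $K\subseteq[0,1]^d$. Let $o$ be the centroid of $S$. The vectors $a_F$ of $S$ are $(d+1)(1,\dots,1)$ and $-(d+1)e_i$, so we can take $M=d(d+1)$. For $x\in K$, the point $o+(x-o)/(1+\delta_k)$ lies in $P_k$, and it dominates $x/(1+\delta_k)$ because $o\ge0$. Now apply (5). ■

These bounds do not depend on the size of the network or on its parameters.

## IV. A MATCHING LOWER BOUND

A round may solve a huge number of problems, so one might hope for a rate that does not depend on $d$. We construct a region on which all facets direct their work to the same two coordinates, while the other coordinates wait.

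For $0<\theta<\pi/2$ let

$$N_\theta(x,y)=\sqrt{x^2+2xy\cos\theta+y^2},\qquad D_\theta=\{(x,y)\ge0:\ N_\theta(x,y)\le1\}.$$

The map $(x,y)\mapsto x+ye^{i\theta}$ identifies $D_\theta$ with a unit circular sector of angle $\theta$. Put $m=\lfloor d/2\rfloor$ and $\theta_j=2^{-j/m}$ for $j\ge0$. Group the first $2m$ coordinates into pairs $x^{(0)},\dots,x^{(m-1)}$, and define

$$K=\Big\{x\ge0:\ \sum_{i=0}^{m-1}N_{\theta_i}(x^{(i)})\ [+\,x_d]\le1\Big\}. \tag{6}$$

Bracketed terms appear only for odd $d$. This body is down-closed, and it is the convex hull of the $m$ sectors [and $e_d$].

**Theorem 3.** *On the region (6), every run of Algorithm 1 has*

$$R_k=\prod_{j=k}^{k+m-1}\frac{\sin\theta_j}{\theta_j}. \tag{7}$$

*For $0<\varepsilon\le1/2$, reaching $R_k\ge1-\varepsilon$ requires $k\ge m\log_4\frac{m}{48\varepsilon}$, and an ε-cover requires $k\ge m\log_4\frac1{8\varepsilon}$.*

*Proof of Theorem 3:* A *fan of step $\beta$* is the convex hull of the center of a sector and the points, endpoints included, that divide its arc into equal angles $\beta$. We claim that $P_k$ is the convex hull of $m$ fans [and $e_d$], where pair $j\bmod m$ has step $\theta_j$ for $j=k,\dots,k+m-1$. This holds for $k=0$.

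Assume it for $k$. Then $P_k$ is given by $x\ge0$ and the inequalities

$$\sum_i a_i\cdot x^{(i)}\ [+\,x_d]\le1, \tag{8}$$

where $a_i\cdot x^{(i)}=1$ is the line of any chord of fan $i$. Each inequality (8) is tight at $d$ linearly independent vertices, so it defines a facet. The coordinate facets have zero gap.

Over sector $i$, the maximum of $a_i\cdot x^{(i)}$ is the secant of half the step. It is attained only at the midpoint of the arc over the chord. The unique largest step is $\theta_k$. Hence every facet (8) has a unique maximizer, namely the arc midpoint over its chord in pair $k\bmod m$. All these midpoints occur, and that step becomes $\theta_k/2=\theta_{k+m}$. The claim follows.

For a gauge $N$ on $\mathbb R^n_+$ one has $\int e^{-N}=n!\operatorname{Vol}\{N\le1\}$. The gauges of $K$ and $P_k$ about $0$ are sums over the pairs. So $R_k$ is the product of the area ratios of the fans to the sectors, which is (7).

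Euler's product gives $\sin\theta/\theta\le e^{-\theta^2/6}$, and every step is at least $\theta_k/2$. Therefore $-\ln R_k\ge(m/24)4^{-k/m}$. Since $-\ln(1-\varepsilon)\le2\varepsilon$, the first lower bound follows.

The normals in (8) are nonnegative, because each sector has angle below $\pi/2$. An ε-cover therefore forces $1+\varepsilon\ge\sec(\theta_k/2)\ge1+\theta_k^2/8$. This is the second lower bound. ■

Since $m\ge d/3$, Corollary 1 and Theorem 3 give the answer to our question.

**Corollary 2.** *Over down-closed convex bodies in $\mathbb R^d$, $d\ge2$, the worst-case number of rounds of Algorithm 1 is*

- *$\Theta(d\log(d/\varepsilon))$ for relative volume $1-\varepsilon$, when $\varepsilon\le1/100$;*
- *$\Theta(d\log(1/\varepsilon))$ for an ε-cover, when $\varepsilon\le1/(8d)$.*

*The implied constants are absolute.*

Up to scaling of the axes, $D_\theta$ is the region $r_1(x+y)^2+r_2y^2\le1$ of a pipeline with two loads, where $\cos^2\theta=r_1/(r_1+r_2)$. Thus (6) describes the time-averaged deliveries of a station that feeds one pipeline at a time. For $d>2$ we do not claim that it is the steady-state region of a tree network.

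## V. NUMBER OF VERTICES

### A. Doubly Exponential Growth

A polytope with $n$ vertices has at most $\binom nd$ facets. Hence Algorithm 1 has $n_{k+1}\le n_k+\binom{n_k}{d}\le n_k^d$, and so $\ln n_k\le d^k\ln n_0$. With (5), every convex body satisfies

$$1-R_k\le dM\Big(\frac{\ln n_k}{\ln n_0}\Big)^{-1/(d\ln d)}. \tag{9}$$

This is far weaker than $n_k^{-2/(d-1)}$. From dimension four on, however, no bound better than a power of $\ln n_k$ holds in general.

**Theorem 4.** *For every $d\ge4$ there are a down-closed convex body and constants $b,c>0$ with the following property. If the solver returns extreme points, then Algorithm 1 has $n_k=N_k+d-3$, where*

$$N_0=4,\qquad N_{k+1}=\binom{N_k}{2}-1, \tag{10}$$

*and $1-R_k\ge c\,(\ln n_k)^{-b}$ for all $k$.*

The proof is in Appendix B. It uses the facet structure of cyclic polytopes [12]. The body is not smooth.

### B. A Pruned Sequence

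The excess comes from adding many nearly equal points in one round. Condition (2) leaves room to discard them.

**Algorithm 2** (one pruned round, with tolerance $0<\tau<1$).

1. Compute $c_F$ and $g_F$ for every facet $F$ of $P_k$.
2. Scan the facets in any order. Keep $c_F$ if $g_F>\tau$ and every point $c$ already kept in this round has $a_F\cdot(c-o)<1+g_F/2$.
3. Let $P_{k+1}$ be the convex hull of $P_k$ and the kept points.

**Theorem 5.** *For every convex body, Algorithm 2 has $\delta_k\le2\tau$ once $k\ge8d\ln(2M/\tau)$. It keeps at most $C\tau^{-(d-1)/2}$ points over all rounds. The constant $C$ depends only on $K$, $P_0$, and $o$. For down-closed $K$, with $o$ the centroid of the axis simplex, $C$ depends only on $d$.*

*Proof of Theorem 5:* Each round is a $(1/2,\tau)$-refinement. The first claim follows from (4) and $\ln(3/2)>3/8$.

The count uses the packing argument of [5]–[7]. List the kept points $c_1,c_2,\dots$ in order, and let $u_j$ be the unit normal that produced $c_j$. Let $\rho$ be the distance from $o$ to $\partial P_0$, so that $1/|a_F|\ge\rho$ for all facets. For $i<j$, optimality of $c_i$ and Step 2 give

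$$u_i\cdot(c_i-c_j)\ge0,\qquad u_j\cdot(c_j-c_i)\ge\rho\tau/2 .$$

Consequently

$$|(c_j+u_j)-(c_i+u_i)|^2\ge4(c_j-c_i)\cdot(u_j-u_i)\ge2\rho\tau .$$

The points $c_j+u_j$ lie on the boundary of $K+B$, where $B$ is the unit ball. An $s$-separated set on the boundary of a convex body of diameter $D$ has $O_d((1+D/s)^{d-1})$ points, which gives the count. In the normalization of Corollary 1, $D\le\sqrt d+2$ and $\rho=1/((d+1)\sqrt d)$. ■

## VI. NUMERICAL ILLUSTRATION

The numbers here are evaluations of the formulas above. Table I compares the exact number of rounds on (6) with the guarantee of Corollary 1.

**TABLE I: Rounds needed for 99.9% of the volume**

| $d$ | 4 | 10 | 20 |
|---|---|---|---|
| Needed on region (6) | 8 | 23 | 50 |
| Sufficient on every down-closed convex body | 46 | 140 | 319 |

For $d=4$, the vertex counts in Theorem 4 are $5,\ 6,\ 10,\ 36,\ 595,\ 176121$ for $k=0,\dots,5$, and $n_6>10^{10}$. A run that stops at the third polytope, as the experiments in [1] do, would not reveal this growth.

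## VII. CONCLUSION

Convexity alone makes the monotone inner polytope sequence converge geometrically. Over down-closed convex regions, order $d\log(d/\varepsilon)$ rounds are necessary and sufficient for a small volume error ε. The unpruned sequence can generate doubly exponentially many vertices, and a simple pruning rule prevents this.

Two questions remain open. One is whether the regions of tree networks admit a rate independent of $d$. The other is the exact worst-case value of $\limsup_k(1-R_k)^{1/k}$ for $d\ge3$. By (5) and (7), it lies between $4^{-1/\lfloor d/2\rfloor}$ and $1-1/d$.

## APPENDIX A: PROOF OF CONTRACTION

*Proof of Theorem 1:* Let $\varphi(z)=(z-\tau)_+^p$. Its right derivative $\varphi'$ is nonnegative and nondecreasing. Define

$$W(r)=\varphi'(1/r-1)\,r^{-d-1}\quad(0<r\le1),\qquad \mu(A)=\int_AW(\|y\|_K)\,dy .$$

The weight $W$ is nonincreasing, and

$$\int_{1/(1+z)}^1W(r)\,r^{d-1}\,dr=\varphi(z). \tag{11}$$

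*1) The potential is a weighted volume.* Let $\nu$ be the distribution of $y/\|y\|_K$ for $y$ uniform in $K$. Writing $y=r\xi$ with $\xi\in\partial K$ gives $dy=d\operatorname{Vol}(K)\,r^{d-1}dr\,d\nu(\xi)$. For $Q=P$ or $P'$, the point $r\xi$ is outside $Q$ exactly when $r>1/(1+Z_Q(\xi))$. By (11),

$$\mu(K\setminus Q)=d\operatorname{Vol}(K)\,\Phi_{p,\tau}(Q). \tag{12}$$

*2) The weight behind a facet.* Let $b_F=1/|a_F|$. For $x\in F$ write $z=Z_P(x)$, so that $\|x\|_K=1/(1+z)$. Up to null sets, $K\setminus P$ is parametrized by $y=sx$, with $x$ in a facet $F$ and $1<s\le1+z$. The volume element is $b_Fs^{d-1}ds\,dx$. Substituting $r=s/(1+z)$ and using (11),

$$\mu(K\setminus P)=\sum_Fb_F\int_F(1+z)^d\varphi(z)\,dx. \tag{13}$$

By (1), facets with $g_F\le\tau$ contribute nothing.

*3) The weight of a pyramid.* Let $g_F>\tau$. On $\Pi_F$ write $y=(1-t)x+tv_F$. The volume element is $b_F\gamma_F(1-t)^{d-1}dt\,dx$. Since $v_F\in K$, convexity gives

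$$\|y\|_K\le\frac{1-t}{1+z}+t=\frac{1+tz}{1+z}.$$

As $W$ is nonincreasing,

$$\mu(\Pi_F)\ge b_F\gamma_F\int_FJ(z)\,dx,\qquad J(z):=\int_0^1W\Big(\frac{1+tz}{1+z}\Big)(1-t)^{d-1}dt .$$

Substitute $\beta=(1-t)/(1+tz)$. Then $\frac{1+z}{1+tz}-1=\beta z$ and $|d\beta|=(1+z)(1+tz)^{-2}dt$, so

$$J(z)=(1+z)^d\int_0^1\varphi'(\beta z)\,\beta^{d-1}d\beta .$$

Let $z>\tau$. For $\tau\le s\le z$ we have $s/z\ge(s-\tau)/(z-\tau)$. Therefore

$$\frac{zJ(z)}{(1+z)^d}=\int_\tau^zp(s-\tau)^{p-1}\Big(\frac sz\Big)^{d-1}ds\ \ge\ \frac p{p+d-1}\,\varphi(z).$$

The resulting inequality is trivial for $z\le\tau$. By (1) and (2), $\gamma_F\ge\alpha z$ throughout $F$. Hence

$$\mu(\Pi_F)\ge\frac{\alpha p}{p+d-1}\,b_F\int_F(1+z)^d\varphi(z)\,dx. \tag{14}$$

*4) Summation.* Lemma 1, (13), and (14) give

$$\mu(P'\setminus P)\ge\frac{\alpha p}{p+d-1}\,\mu(K\setminus P).$$

Subtracting this from $\mu(K\setminus P)$ and using (12) proves (3).

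*5) Sharpness.* In standard coordinates take $P=S=\operatorname{conv}(0,e_1,\dots,e_d)$ and $K=2S$. Only the facet $\sum x_i=1$ has positive gap, and the solver may return $2e_1$. Then $P'=\operatorname{conv}(0,2e_1,e_2,\dots,e_d)$.

Let the reference point $o$ tend to $0$. The radial errors stay bounded. At each interior point $y$ of $K$, we have $Z_P\to1$ and $Z_{P'}\to1-y_1/\sum_iy_i$. For uniform $y$, the last quantity has density $(d-1)s^{d-2}$ on $[0,1]$. By dominated convergence,

$$\Phi_{p,0}(P')/\Phi_{p,0}(P)\to(d-1)/(p+d-1).\qquad■$$

## APPENDIX B: PROOF OF VERTEX GROWTH

*Proof of Theorem 4:* First let $d=4$.

*1) The region.* Put $T=[-2,-1]\cup[1,2]$ and $\omega(t)=(t^2-1)(4-t^2)$. Let $L_1,\dots,L_4$ be the cubic Lagrange polynomials for the nodes $-2,-1,1,2$. On $T$, the polynomial $\omega$ is positive except for simple zeros at the nodes, where each $L_i\ge0$. So there is $A>0$ with $L_i+A\omega\ge0$ on $T$ for all $i$. With $v=(1,1,1,1)/3$ and $q=1+(4A+1)\omega$, define

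$$\Gamma(t)=\frac{\sum_i\big(L_i(t)+A\omega(t)\big)e_i+\omega(t)v}{q(t)},\qquad K=\operatorname{conv}\big(\{0\}\cup\Gamma(T)\big).$$

Each $\Gamma(t)$ is a convex combination of $e_1,\dots,e_4,v$, and the nodes map to $e_1,\dots,e_4$. Thus $S\subseteq K$, and every $x\in K$ has $x\ge0$ and $\sum_{j\ne i}x_j\le1$ for all $i$. Setting any coordinate of $x$ to zero gives a point of $S$. By convexity $K$ is down-closed, and $P_0=S$.

*2) Affine functions.* For an affine function $\ell$ on $\mathbb R^4$, put $f_\ell=q\cdot(\ell\circ\Gamma)$. The points $e_1,\dots,e_4,v$ are affinely independent, and $L_1,\dots,L_4,\omega$ span the polynomials of degree at most four. So $\ell\mapsto f_\ell$ is a linear bijection onto these polynomials. We use the following fact.

(∗) If $f_\ell\le0$ at the nodes and $f_\ell>0$ somewhere on $T$, then $\ell(0)<0$.

Indeed, the hypotheses give $\ell(e_i)\le0$ for all $i$ and hence $\ell(v)>0$. Also $\ell(0)=\sum_i\ell(e_i)-3\ell(v)$.

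The solver returns extreme points, so $P_k=\operatorname{conv}(\{0\}\cup\Gamma(T_k))$ for a finite set $T_k\subset T$ containing the nodes. Let $N_k=|T_k|$. The points $0$ and $e_i$ are vertices of $P_k$. So is $\Gamma(t)$ for every other $t\in T_k$, by (∗) applied to $s\mapsto\eta-(s-t)^2$ with small $\eta>0$. These polynomials also show that the points are distinct. Hence $n_k=N_k+1$.

*3) Facets with positive gap.* The set $T_k$ cuts the circle $\mathbb R\cup\{\infty\}$ into $N_k$ open arcs. Two of them are disjoint from $T$, and these two are not adjacent. The others lie in $T$ and are called *inner*.

Suppose $\ell\le0$ defines a facet with positive gap. By (∗), the facet does not contain $0$. Thus $f_\ell$ has four simple roots in $T_k$ and is nonpositive on $T_k$. It is therefore positive exactly on two nonadjacent arcs, at least one of which is inner.

Conversely, such a pair of arcs determines a quartic up to a positive factor. By (∗), the corresponding $\ell$ is nonpositive on $P_k$. It vanishes at four points of $\Gamma(T_k)$, which are affinely independent by polynomial interpolation. So it defines a facet with positive gap. There are exactly $N_k(N_k-3)/2-1$ such facets.

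*4) Distinct facets return distinct points.* The facet of a pair $\{I,I'\}$ returns $\Gamma(t)$, where $t$ maximizes $f_\ell/q$ on $T$. The maximum is positive, so $t$ lies in one of the two open arcs, say $I$. In particular $t\notin T_k$. The logarithmic derivative vanishes at $t$:

$$\sum_{s\in\partial I}\frac1{t-s}+\sum_{s\in\partial I'}\frac1{t-s}=\frac{q'(t)}{q(t)}. \tag{15}$$

The point $t$ determines $I$, and hence the second sum. The map $s\mapsto1/(t-s)$ sends the arcs other than $I$ to disjoint bounded intervals of $\mathbb R$, which have distinct midpoints. So $t$ also determines $I'$. This gives $N_{k+1}=N_k+N_k(N_k-3)/2-1$, which is (10).

Since $N_1=5$ and $N_{k+1}\ge N_k^2/4$, we have $N_k/4\ge(5/4)^{2^{k-1}}$ for $k\ge1$. Thus $\ln n_k\ge c_1 2^k$. Here and below, the $c_i$ are positive constants independent of $k$.

*5) The error decays at most exponentially.* Let $(1,1+h_k)$ be the inner arc that starts at $1$, so $h_k\le h_0=1$. Let $Q=\max_T|q'/q|$. Suppose a new point $t$ of this arc has $t-1\le h_k/2$. In (15), the terms with $s<t$ are positive. There are at most three other terms, each at least $-2/h_k$. Hence

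$$\frac1{t-1}\le Q+\frac6{h_k}\le\frac{Q+6}{h_k}.$$

In all cases $h_{k+1}\ge h_k/(Q+6)$, so $h_k\ge(Q+6)^{-k}$.

Choose $\ell$ with $f_\ell(s)=(s-1)(1+h_k-s)$. By (∗), $\ell\le0$ on $P_k$. At $x=\Gamma(1+h_k/2)$ we have $\ell(x)\ge c_2h_k^2$. The coefficients of $f_\ell$ are bounded uniformly in $k$, and so is $|\ell|$ on $K$. Hence $\ell>0$ on $(1-\lambda)x+\lambda K$ for $\lambda=c_3h_k^2$. This set lies in $K\setminus P_k$, so

$$1-R_k\ge c_3^4\,(Q+6)^{-8k}\ge c\,(\ln n_k)^{-b},\qquad b=8\log_2(Q+6).$$

*6) Higher dimensions.* For $d>4$, take $\operatorname{conv}(K\cup\{e_5,\dots,e_d\})$, which is down-closed. By induction, its polytopes are $\operatorname{conv}(P_k\cup\{e_5,\dots,e_d\})$. Indeed, their non-coordinate facets are $a\cdot(x_1,\dots,x_4)+x_5+\dots+x_d\le1$, where $a\cdot x\le1$ is a facet of $P_k$. Such a facet has positive gap exactly when the original one does, and it then has the same maximizers. The relative volumes are unchanged, and $n_k$ increases by $d-4$. ■
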